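# Lee–Yang Bounds on Classical Shadows from Independently Scrambled Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree and holographic circuits have been proposed for learning length-$k$ Pauli strings on $d$-dimensional qudits from $d^k\,\mathrm{poly}(k)$ samples, for all $k$ at once. We ask whether any geometry does this at finite $d$, and which geometry is best. We consider nonadaptive, ancilla-free circuits of independent gates with a Haar-random unitary on every wire. Two-qudit gates may have any distribution, and larger gates are Haar random. We also treat the annealed Ising description of holographic random tensor networks. In both settings we prove that the generating polynomial of the Pauli learning rates has no zeros in a disk that is independent of depth and geometry. It follows that every weight-$k$ Pauli operator has squared shadow norm at least $(d^2-1)^{k/2}$, the value for Bell measurements. Moreover, if single-site operators in a $k$-site region are learned at average rate $\bar w>0$, then some Pauli operator in the region has squared shadow norm at least $\beta_*(\bar w)^k$, with an explicit $\beta_*(\bar w)>d$. Both bases are attained, the second by shuffling the qudits and measuring them in pairs. At finite $d$, no scheme in these classes has $d^k\,\mathrm{poly}(k)$ scaling for all Pauli operators on all scales.

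## I. Introduction

Classical shadow tomography estimates many properties of a quantum state from one record of randomized measurements [1]. The number of samples needed for an observable $P$ is governed by its squared shadow norm $\|P\|^2$. For Pauli operators on $k$ qudits this typically grows as $\beta^k$, and a main goal in designing measurement circuits is to lower the base $\beta$.

Single-qudit measurements give $\beta=d+1$. Shallow random circuits reach about $kd^k$ for contiguous operators, at a depth that depends on $k$ [2]. Zhang, Feng, Ippoliti and You proposed removing this dependence with hierarchical geometries [3]. Their Haar-random tree has $\beta\approx2.108$ for qubits. For random tensor networks (RTN) on hyperbolic tilings, a minimal-cut calculation at $d\to\infty$ gives $d^k\,\mathrm{poly}(k)$ on every scale.

Smaller bases are known for special operators. Ippoliti showed that Bell measurements give $3^{k/2}$ for qubit strings made of whole pairs [4]. He also computed how this degrades when the pairs are made less entangled, so that single-site operators become learnable. A fixed global unitary between two scrambling layers can give the base $9/5$ [5], which is optimal among Clifford unitaries in that arrangement [6]. Large GHZ bases approach $3/2$ [4].

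These results each concern a particular architecture. It is natural to ask whether the excess of $2.108$ over $2$ is a defect of the tree, which better gates, larger bond dimensions or a different bulk could remove. More generally, *what is the best that a network of independent, locally scrambled gates can do on short and long operators simultaneously?*

In this work we answer this question for the circuits defined in Sec. III, which have arbitrary depth and connectivity. Let $A$ be any set of $k$ sites, and let $\bar w$ be the average of $\|P\|^{-2}$ over single-site Pauli operators in $A$. Define

$$
u=\frac{1-2\bar w}{d^2-1},\qquad
\beta_*(\bar w)=\begin{cases} d\,(1-\bar w^2/u)^{-1/2}, & \bar w\le \frac1{d^2+1},\\[2pt] u^{-1/2}, & \bar w\ge \frac1{d^2+1}.\end{cases}\tag{1}
$$

We prove that

$$
\|P\|^2\ge u^{-k/2}\quad\text{if }\operatorname{supp}P=A,\qquad\qquad \max_{\operatorname{supp}P\subseteq A}\|P\|^2\ge\beta_*(\bar w)^k, \tag{2}
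$$

and that neither base can be improved. The first bound shows that the one-layer protocols of Ref. [4] are optimal in the whole class. The second improves the general bound $d^k+1$ of Ref. [3] by an exponential factor within the class.

The proof rests on a circle theorem of Lee–Yang type [7] for second moments of random circuits. Preservation of zero-free regions under contraction is a classical idea due to Asano [8]. Borcea, Brändén and Liggett proved a related preservation property for random swaps [9], and Ref. [10] studies quantum states whose amplitudes have the Lee–Yang property. The step that appears to be new is that the second moment of *every* locally scrambled two-qudit gate ensemble has this property, although its weights in the usual permutation-spin model can be negative.

Section II fixes notation. Sections III and IV prove the circle theorem for circuits and for the holographic Ising model. Section V derives Eq. (2), shows that it is sharp, and strengthens it for Haar gates. Section VI discusses the limits of the result. Three calculations are deferred to the appendices.

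## II. Review of Pauli learning rates

Consider a measurement of $N$ qudits in a random basis whose distribution is invariant under single-qudit unitaries. Let $\sigma$ be the projector onto a uniformly chosen vector of that basis. The Pauli learning rate of an operator $P$ depends only on its support $B$, and it determines the shadow norm [3, 11]:

$$
w(B)=\mathbb E\,|\mathrm{Tr}\,P\sigma|^2,\qquad \|P\|^2=1/w(B). \tag{3}
$$

No unbiased single-shot estimator $\hat p$ improves on this (compare Ref. [6]). Indeed, unbiasedness for all states gives $\mathbb E[\hat p\,\mathrm{Tr}P^\dagger\sigma]=1$. By Cauchy–Schwarz, the variance on the maximally mixed state is then at least $1/w(B)$.

We collect all the rates into the polynomial

$$
G(t)=\sum_{B}w(B)\,t^B,\qquad t^B=\prod_{x\in B}t_x. \tag{4}
$$

We say that the rates have the **circle property** if $G(t)\ne0$ whenever $|1+t_x|<d$ for every $x$.

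## III. Scrambled circuits

### A. Construction

A *scrambled circuit* is a finite acyclic network of wires and nodes. The $N$ input wires carry the qudits, internal wires may have any dimension at least 2, and every wire ends at a node.

A node applies a random unitary to its incoming wires. It then measures one tensor factor of the result in a fixed basis and passes on the other factors as outgoing wires. The measured factor may be trivial or may be everything.

Every wire, including each input, carries a Haar-random unitary. All unitaries are chosen independently, before any measurement. Each node is of one of three types:

1. It has at most three wires in total, and its unitary has any distribution.
2. It has two incoming and two outgoing wires of equal dimension, and its unitary has any distribution.
3. It has any number of wires, and its unitary is Haar random.

Type 1 includes the tree circuits of Ref. [3], binary trees with arbitrary gates and bond dimensions, and measurements in any two- or three-qudit basis. Types 2 and 3 add brickwork, all-to-all and unitary MERA circuits. Different nodes may have different distributions. Only second moments enter, so any unitary 2-design can replace the Haar measure.

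### B. Singlet polynomial

Let $F_x$ swap two copies of wire $x$, and put

$$
\Pi_T=\prod_{x\in T}\frac{1-F_x}{2}\prod_{x\notin T}\frac{1+F_x}{2}.
$$

For a random pure state $\sigma$, define the *singlet polynomial*

$$
p(s)=\sum_T p_T\,s^T,\qquad p_T=\mathbb E\,\mathrm{Tr}\,[\Pi_T\,\sigma^{\otimes2}]. \tag{5}
$$

The numbers $p_T$ are the outcome probabilities of parallel swap tests, and they refine the shadow enumerator of Rains [12]. They vanish for odd $|T|$, because $\sigma^{\otimes 2}$ is supported on the symmetric subspace. Once every wire is scrambled, they determine the second moment:

$$
\mathbb E\,\sigma^{\otimes2}=\sum_Tp_T\,\frac{\Pi_T}{\mathrm{Tr}\,\Pi_T}. \tag{6}
$$

A snapshot is prepared by running the circuit backwards. Each node then acts as an isometry $V=U^\dagger|m\rangle$ from its outgoing wires to its incoming wires. In Eq. (3) the outcomes $m$ are uniform, so these isometries are independent.

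By Eq. (6), a node updates the distribution $p_T$ through the Markov kernel

$$
K(T'|T)=\frac{\mathbb E\,\mathrm{Tr}\,[\Pi_{T'}V^{\otimes2}\Pi_TV^{\dagger\otimes2}]}{\mathrm{Tr}\,\Pi_T} \tag{7}
$$

acting on its own wires. We encode the kernel in the *node polynomial*

$$
\kappa(r,s)=\sum_{T,T'}K(T'|T)\,r^Ts^{T'}.
$$

Call a polynomial *stable* if it is nonzero whenever all its variables have positive real part.

**Lemma 1.** *The node polynomial of every node of type 1, 2 or 3 is stable.*

The proof is in Appendix A. For type 2, stability reduces to an inequality between two purities of the gate's Choi state. This inequality is saturated by the identity and SWAP, and for qubits also by CNOT and iSWAP.

### C. Circle theorem

We use the following form of Asano's contraction [8].

**Lemma 2.** *Let $H=a+br+cs+e\,rs$ be stable, where $a,b,c,e$ are polynomials in further variables. Then $a+e$ is stable or identically zero.*

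*Proof.* Fix the further variables in the right half-plane and set $r=s=(1-y)/(1+y)$. Then $(1+y)^2H=h_0+h_1y+h_2y^2$ has no zero in $|y|<1$. Hence $h_0\neq0$ and $|h_2|\le|h_0|$. So $h_0+\theta h_2$ is stable for $0\le\theta<1$. Since $h_0+h_2=2(a+e)$, Hurwitz's theorem gives the claim as $\theta\to1$. ∎

**Theorem 1.** *The singlet polynomial of the snapshots of any scrambled circuit is stable, and the learning rates have the circle property.*

*Proof.* Start from the constant polynomial 1 and add the nodes in reverse order. Adding a node multiplies the current polynomial by $\kappa$, which is stable by Lemma 1. It then applies the operation of Lemma 2 once for each outgoing wire. The result generates a probability distribution, so it is not identically zero. By induction $p$ is stable.

A nonidentity single-qudit Pauli operator satisfies

$$
\frac{\mathrm{Tr}\,[(P\otimes P^\dagger)(1\pm F)]}{\mathrm{Tr}\,(1\pm F)}=\frac{\pm1}{d\pm1}.
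$$

Equation (6) therefore gives

$$
G(t)=\sum_Tp_T\prod_{x\in T}\Big(1-\frac{t_x}{d-1}\Big)\prod_{x\notin T}\Big(1+\frac{t_x}{d+1}\Big).
$$

With $z_x=(1+t_x)/d$, this reads

$$
G(t)=p(s)\prod_x\frac{d(1+z_x)}{d+1},\qquad s_x=\frac{d+1}{d-1}\cdot\frac{1-z_x}{1+z_x}. \tag{8}
$$

If every $|z_x|<1$, then every $\mathrm{Re}\,s_x>0$, and so $G(t)\ne0$. ∎

The theorem has a direct physical reading. The polynomial $p(s,\dots,s)$ is even and stable, so all its roots are imaginary. The number of singlets found on two copies of a snapshot is therefore distributed as twice a sum of independent Bernoulli variables, however deep the circuit is.

## IV. Holographic networks

Reference [3] evaluates the learning rates of a Gaussian RTN by averaging the numerator and denominator of $|\mathrm{Tr}P\sigma|^2/(\mathrm{Tr}\,\sigma)^2$ separately. This annealed approximation gives an Ising model with a spin $\tau_v=\pm1$ on each tensor.

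Let qudit $x$ be attached to tensor $v(x)$, and put $S(\tau)=\{x:\tau_{v(x)}=-1\}$. With one field term for each boundary leg, the model is

$$
\Pr(\tau)\propto d^{-|S(\tau)|}\exp\Big(\sum_{\{v,v'\}}J_{vv'}\tau_v\tau_{v'}\Big),\qquad w(B)=\Pr[B\subseteq S(\tau)]. \tag{9}
$$

A bond of dimension $D$ has $J=\frac12\ln D$. We allow any finite graph and any couplings $J\ge0$, and call Eq. (9) an *Ising network*.

Although Eq. (9) only approximates the RTN at finite $d$, it is exact for another measurement.

**Theorem 2.** *The rates of an Ising network are exactly those of a measurement that draws a random partition of the qudits and measures each block in a Haar-random basis. They have the circle property.*

*Proof.* We use the Fortuin–Kasteleyn expansion [13]. Write each bond factor, up to a constant, as $1+(e^{2J}-1)\delta_{\tau_v,\tau_{v'}}$. A set $\omega$ of open bonds then has probability proportional to

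$$
\prod_{\{v,v'\}\in\omega}(e^{2J_{vv'}}-1)\prod_C(1+d^{-n_C}),
$$

where $C$ runs over the clusters of $\omega$ and $n_C$ is the number of qudits attached to $C$.

Given $\omega$, the clusters take spin $-1$ independently, with probabilities $1/(d^{n_C}+1)$. This is also the learning rate of every nonidentity Pauli operator under a Haar measurement of $n_C$ qudits. Using the clusters as blocks thus reproduces Eq. (9).

The Lee–Yang theorem [7] states that, for $J\ge0$ and all $|y_v|<1$,

$$
\sum_\tau e^{\sum J_{vv'}\tau_v\tau_{v'}}\prod_{v:\tau_v=-1}y_v\ne0.
$$

Take $y_v=\theta\prod_{x:v(x)=v}(1+t_x)/d$ with $0<\theta<1$. As $\theta\to1$, the sum tends to a positive multiple of $G(t)=\mathbb E\prod_{x\in S}(1+t_x)$. Since $G(0)=1$, Hurwitz's theorem gives the circle property. ∎

## V. Sample complexity

### A. Comparison with pair measurements

Fix a set $A$ of $k\geq1$ sites, which need not be contiguous. Let $\bar w=k^{-1}\sum_{x\in A}w(\{x\})$.

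**Theorem 3.** *Both inequalities in Eq. (2) hold for every scrambled circuit and every Ising network.*

*Proof.* Set $t_x=t$ on $A$ and $t_x=0$ elsewhere. The value 0 lies inside the zero-free disk. We obtain

$$
G_A(t)=\sum_{B\subseteq A}w(B)\,t^{|B|}=\prod_{j=1}^k(1+\lambda_jt),\qquad \sum_j\lambda_j=k\bar w, \tag{10}
$$

where some $\lambda_j$ may vanish. The circle property says that $|1-\lambda_j|\ge d|\lambda_j|$, or equivalently

$$
(d^2-1)|\lambda_j|^2\le1-2\,\mathrm{Re}\,\lambda_j. \tag{11}
$$

In particular $\mathrm{Re}\,\lambda_j\le 1/(d+1)$, so $0\le\bar w\le1/(d+1)$.

Averaging Eq. (11) over $j$ gives $k^{-1}\sum_j|\lambda_j|^2\le u$. The arithmetic–geometric mean inequality then yields

$$
w(A)=\prod_j\lambda_j\le u^{k/2},
$$

which is the first bound. Applied to the numbers $|1+\lambda_jt|^2$ with $t\ge0$, the same inequality gives

$$
G_A(t)\le Q(t)^{k/2},\qquad Q(t)=1+2\bar wt+ut^2. \tag{12}
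$$

On the other hand, $G_A(t)\ge(1+t)^k\min_{B\subseteq A}w(B)$. With $\theta=t/(1+t)$, we have

$$
\frac{Q(t)}{(1+t)^2}=1-2(1-\bar w)\theta+d^2u\,\theta^2 .
$$

The infimum over $0\le\theta<1$ is $(1-\bar w^2/u)/d^2$ if $\bar w\le u$, and is $u$ otherwise. The condition $\bar w\le u$ is equivalent to $\bar w\le1/(d^2+1)$. Thus

$$
\inf_{t\ge0}\frac{Q(t)}{(1+t)^2}=\beta_*(\bar w)^{-2}, \tag{13}
$$

and the second bound follows. ∎

### B. Optimal circuits

The polynomial $Q$ belongs to a physical measurement. Measure a scrambled pair in a product basis with probability $(d+1)\bar w$, and otherwise in a maximally entangled basis. The one-site and two-site rates are $1/(d+1)$ and $1/(d+1)^2$ in the first case, and $0$ and $1/(d^2-1)$ in the second. The mixture therefore has rates $\bar w$ and $u$. For qubits these are the rates found in Ref. [4].

Equation (12) thus says that identical independent pairs maximize $G_A(t)$ for every $t\ge0$ at the given $\bar w$.

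**Theorem 4.** *Fix $d$ and $0\le\bar w\le1/(d+1)$, and let $A$ be a system with an even number $k$ of qudits. Pair measurements attain the first bound in Eq. (2) exactly. If $\bar w>0$, there is a scrambled circuit with single-site rate $\bar w$ that attains the first bound and also satisfies*

$$
\max_{\operatorname{supp}P\subseteq A}\|P\|^2\le\beta_*(\bar w)^k\,\mathrm{poly}(k).
$$

This circuit permutes the qudits uniformly, using independent random swaps, and then measures them in pairs. Appendix B gives the proof.

### C. Haar gates and holographic networks

The ensembles analyzed in Ref. [3] obey stronger restrictions.

**Theorem 5.** *Consider an Ising network, or a scrambled circuit whose nodes are all Haar random. Every Pauli operator with support exactly $A$ satisfies $\|P\|^2\ge\beta_*(\bar w)^k$. If $\bar w>0$, it also satisfies*

$$
\|P\|^2\ge d^k\exp\Big[\frac{k\bar w}{2b(b+1)}\Big],\qquad b=\lceil\log_d(2/\bar w)\rceil. \tag{14}
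$$

The proof is in Appendix C. Haar measurements on blocks of $m$ qudits have $\bar w=1/(d^m+1)$ and $\ln(\beta/d)=m^{-1}\ln(1+d^{-m})$. The exponent in Eq. (14) is therefore tight up to a factor $O(b)$.

By comparison, $\ln(\beta_*/d)\sim\frac12(d^2-1)\bar w^2$ as $\bar w\to0$. Haar gates pay a nearly linear price for single-site information, while the best gates pay a quadratic one.

### D. Results and interpretation

The function $\beta_*$ is increasing and exceeds $d$ for all $\bar w>0$. This settles the question of scale-free performance in our two classes.

**Corollary.** *Suppose a scrambled circuit or Ising network has $\|P\|^2\le M$ for every single-site Pauli operator. Then every set of $k$ sites contains a Pauli operator with $\|P\|^2\ge\beta_*(1/M)^k$. Hence, at fixed $d$, no family of such schemes with $N\to\infty$ achieves $d^k\,\mathrm{poly}(k)$ for all Pauli operators on all intervals, with a polynomial independent of $N$. For Haar nodes and Ising networks, the scaling already fails for strings that contain no identities.*

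Consider the $\{p,q\}$ tilings of Ref. [3], where all legs have dimension $d$. Flipping one spin in Eq. (9) changes the weight by a factor of at most $d^p$, so $\bar w\ge1/(d^p+1)$. For qubits on the $\{3,7\}$ tiling, every weight-$k$ operator therefore has

$$
1/w\ \ge\ \big(2\sqrt{21/20}\,\big)^k>2.049^k
$$

in the Ising model, for any number of layers. This is consistent with the minimal-cut formula, which takes $d\to\infty$ first. That limit hides a factor exponential in $k$.

For the Haar tree, the recursion in Ref. [3] gives the single-site rate

$$
\frac{1}{d^4-1}\Big(-1+\frac{d^2a}{1-a}\Big)=\frac1{d^3+1},\qquad a=\frac d{d^2+1},
$$

at infinite depth. Table I compares schemes with this same rate.

| Scheme | Base for full-weight strings | Base for the worst operator |
|---|---|---|
| Haar tree [3] | 2.108 | 2.108 |
| Haar blocks of three qubits | 2.080 | 2.080 |
| Optimum over all scrambled circuits | $\sqrt{27/7}\approx1.964$ | $2\sqrt{21/20}\approx2.049$ |

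*Table I. Qubit schemes with single-site squared shadow norm 9. In the first two rows, the region is a subtree or a union of blocks.*

The bounds also quantify what is lost by tuning a circuit to one scale. At fixed $d$, achieving $d^k\,\mathrm{poly}(k)$ for all Pauli operators on a $k$-site region forces $\bar w=O(\sqrt{\ln k/k})$ in that region. With Haar gates, Eq. (14) forces $\bar w=O(\ln^3k/k)$.

## VI. Conclusion

The learning rates of scrambled circuits and of holographic Ising networks obey the same circle theorem. For circuits, it determines the optimal base at a given single-site rate, over all depths and geometries. That base is $u^{-1/2}$ for full-weight operators and $\beta_*(\bar w)$ for the worst operator in a region. Both are reached by shuffled pair measurements, so a hierarchical bulk cannot improve either one.

The assumptions identify what is needed to do better. A five-qubit GHZ measurement has full-weight rate $16/243$ [4], which exceeds $3^{-5/2}$. The theorem therefore fails if arbitrary five-wire nodes are allowed, or if internal wires are left unscrambled.

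Independence also matters. Choose one block length $m$ for the whole chain, with probability $6/(\pi m)^2$, and measure consecutive blocks in Haar-random bases. An operator on an interval of length $k\ge2$ then has rate at least $6(\pi m)^{-2}(d^m+1)^{-k/m-2}$ for each $m$. Taking $m=\lceil\log_dk\rceil$ gives $d^{-k}/\mathrm{poly}(k)$. Randomness shared across the circuit can thus supply the scale-free behavior that geometry alone cannot.

Two related settings are not covered by our proofs. One is the exact learning rate of a Gaussian RTN implemented by fusion, as opposed to its annealed approximation. The other is hybrid circuits that keep using measured qudits. In both, normalizing the snapshots couples the nodes. Whether their learning rates have a zero-free disk independent of system size remains open.

## Appendix A: Stability of the node polynomials

### 1. Even polynomials in four variables

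Let

$$
q=q_\emptyset+\sum_{i<j}q_{ij}s_is_j+q_{1234}s_1s_2s_3s_4
$$

be nonzero with nonnegative coefficients. Define

$$
m_0=\sqrt{q_\emptyset q_{1234}},\quad m_1=\sqrt{q_{12}q_{34}},\quad m_2=\sqrt{q_{13}q_{24}},\quad m_3=\sqrt{q_{14}q_{23}}.
$$

We claim that $q$ is stable if each $m_i$ is at most the sum of the other three, that is, if

$$
|m_0-m_1|\le m_2+m_3,\qquad |m_2-m_3|\le m_0+m_1. \tag{A1}
$$

We use Brändén's criterion [14, Theorem 5.6]. A nonzero real polynomial $f$, of degree at most one in each variable, has no zeros with all $\mathrm{Im}\,x_i>0$ if and only if

$$
\Delta_{ij}=\partial_if\,\partial_jf-f\,\partial_i\partial_jf\ge0
$$

at all real points, for all $i\ne j$.

Take $f(x)=q(-\mathrm{i}x)$. Direct expansion gives

$$
\begin{aligned}
\Delta_{12}={}&q_{13}q_{23}x_3^2+q_{14}q_{24}x_4^2+q_\emptyset q_{12}+q_{34}q_{1234}x_3^2x_4^2\\
&+(m_2^2+m_3^2-m_0^2-m_1^2)\,x_3x_4 .
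\end{aligned}
$$

The first line is at least $2(m_2m_3+m_0m_1)|x_3x_4|$. Hence

$$
\Delta_{12}\ge|x_3x_4|\times\begin{cases}(m_2+m_3)^2-(m_0-m_1)^2,&x_3x_4\ge0,\\ (m_0+m_1)^2-(m_2-m_3)^2,&x_3x_4\le0.\end{cases}
$$

Both expressions are nonnegative by Eq. (A1). The hypothesis is invariant under permutations of the variables, so every $\Delta_{ij}\ge0$. This proves the claim.

### 2. Nodes with at most three wires

Let $q$ be the singlet polynomial of the normalized Choi state of $V$. Its coefficients are proportional to $K(T'|T)\,\mathrm{Tr}\,\Pi_T$. Moreover,

$$
\mathrm{Tr}\,\Pi_T\propto\prod_{x\in T}\gamma_x,\qquad \gamma_x=\frac{D_x-1}{D_x+1}>0,
$$

where $D_x$ is the dimension of wire $x$. So $q$ and $\kappa$ differ by a constant factor and a positive rescaling of the variables, and it suffices to show that $q$ is stable.

The Choi state is pure, so $q$ is even with nonnegative coefficients. For a node of type 1, at least one of the four variables is absent. All $m_i$ then vanish, and Eq. (A1) holds.

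### 3. Two-qudit gates

Let the four wires have dimension $D$, and put $\delta=1/D$. Label one side of the gate by $1,2$ and the other by $3,4$. In terms of the averaged purities $W(S)$ of the Choi state,

$$
q_T=\frac1{16}\sum_S(-1)^{|S\cap T|}\,W(S).
$$

Complementary sets have equal purities. Unitarity fixes $W(\{i\})=\delta$ and $W(\{1,2\})=\delta^2$. The remaining parameters are $R_1=W(\{1,3\})$ and $R_2=W(\{1,4\})$, which are equivalent to the entangling power and gate typicality of Ref. [15]. With $R=R_1+R_2$,

$$
\begin{aligned}
8q_\emptyset&=1+\delta^2+R+4\delta, & 8q_{1234}&=1+\delta^2+R-4\delta,\\
8q_{13}=8q_{24}&=1-\delta^2+R_1-R_2, & 8q_{14}=8q_{23}&=1-\delta^2-R_1+R_2,\\
8q_{12}=8q_{34}&=1+\delta^2-R.
\end{aligned}\tag{A2}
$$

A purity on two wires is at least $\delta^2$, so $R_1,R_2\ge\delta^2$. Together with $q_{12}\ge0$ and $q_{1234}\ge0$, this gives

$$
R_0\le R\le1+\delta^2,\qquad R_0=\max\{2\delta^2,\ 4\delta-1-\delta^2\}.
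$$

On this range, both $8m_0$ and $8m_1$ lie between 0 and $2(1-\delta^2)=8(m_2+m_3)$. This proves the first inequality in Eq. (A1).

For the second, note that $8|m_2-m_3|=2|R_1-R_2|\le2(R-2\delta^2)$. It is therefore enough to show that

$$
\phi(R)=\sqrt{(1+\delta^2+R)^2-16\delta^2}+(1+\delta^2-R)-2(R-2\delta^2)\ \ge0 .
$$

The square root is a geometric mean of two nonnegative affine functions. So $\phi$ is concave, and we only need to check the endpoints.

- At $R=1+\delta^2$, we have $\phi=0$.
- For $D\ge3$, we have $R_0=2\delta^2$ and $\phi(R_0)\ge1-\delta^2$.
- For $D=2$, we have $R_0=3/4$ and $\phi(R_0)=0+\frac12-\frac12=0$.

This proves stability for type 2.

### 4. Haar nodes

The map $V^{\otimes2}$ preserves total swap parity. For Haar-random $V$, the averaged output is maximally mixed within that parity sector. Let $e(r)$ and $o(r)$ be the even and odd parts of $\prod_x(1+r_x)$. Then

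$$
\kappa(r,s)=c_+\,e(r)\,e(\gamma s)+c_-\,o(r)\,o(\gamma s),\qquad c_\pm>0,
$$

where $(\gamma s)_x=\gamma_xs_x$.

For a nonempty set of variables in the right half-plane,

$$
|e-o|=\prod_x|1-r_x|<\prod_x|1+r_x|=|e+o|.
$$

Hence $e\ne0$ and $\mathrm{Re}(o/e)>0$. A product of two numbers with positive real part is never a negative real number, so $\kappa\neq0$. If there are no outgoing wires, then $\kappa=c_+e(\gamma s)$, which is also nonzero. This completes the proof of Lemma 1. ∎

## Appendix B: Shuffled pair measurements

Put $n=k/2$. Independent pair measurements have $G_A=Q^n$, and so $w(A)=u^{k/2}$. This is the first claim of Theorem 4.

A uniform permutation can be built from independent random swaps [16], which are nodes of type 2. For example, swap wires $i$ and $k$ with probability $1/(i+1)$, for $i=1,\dots,k-1$ in turn. Wire $k$ then holds a uniformly chosen qudit, and we repeat the procedure on the first $k-1$ wires.

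Placing this shuffle before the pair measurements leaves $G_A$ unchanged and makes $w(B)$ depend only on $j=|B|$:

$$
w(B)=\binom kj^{-1}[t^j]\,Q(t)^n. \tag{B1}
$$

Here $[t^j]$ extracts a coefficient. For $j=0$ and $j=k$, Eq. (13) gives $w(B)\ge\beta_*^{-k}$.

Now let $0<j<k$ and $\bar w>0$. Write $Q=a_0+a_1t+a_2t^2$, with fixed positive coefficients. Choose $t>0$ so that the distribution $\nu_i=a_it^i/Q(t)$ on $\{0,1,2\}$ has mean $j/n$. Set

$$
n_2=\lfloor n\nu_2\rfloor,\qquad n_1=j-2n_2,\qquad n_0=n-n_1-n_2 .
$$

With $\eta=n\nu_2-n_2\in[0,1)$, we have $n_1=n\nu_1+2\eta$ and $n_0=n\nu_0-\eta>-1$. So all three are nonnegative integers within 2 of $n\nu_i$.

Let $\Phi(\nu)=\sum_i\nu_i\ln(a_i/\nu_i)$. Moving each coordinate by at most $2/n$ changes $n\Phi$ by $O(\ln k)$, uniformly on the simplex. The standard bound on multinomial coefficients therefore gives

$$
[t^j]Q^n\ \ge\ \frac{n!}{n_0!\,n_1!\,n_2!}\prod_ia_i^{n_i}\ \ge\ \frac{e^{n\Phi(n_0/n,\,n_1/n,\,n_2/n)}}{(n+1)^3}\ \ge\ \frac{e^{n\Phi(\nu)}}{\mathrm{poly}(k)}.
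$$

Finally, Eq. (13) gives

$$
e^{n\Phi(\nu)}=\frac{Q(t)^n}{t^{j}}\ge\beta_*^{-k}\,\frac{(1+t)^k}{t^{j}}\ge\beta_*^{-k}\binom kj .
$$

Substituting into Eq. (B1) proves Theorem 4. ∎

## Appendix C: Derivation of Eq. (14)

We first show that $w(B)=\Pr[B\subseteq S]$ for some random set $S$. For Ising networks this is Eq. (9).

For Haar circuits, we claim that the second moment is a nonnegative combination of the swaps $F_S=\prod_{x\in S}F_x$. Consider a Haar isometry from dimension $D_0$ to dimension $D\ge D_0$, and a swap on a tensor factor of dimension $D_1\le D_0$. The averaged image of this swap is

$$
\frac1{D^2-1}\Big[\Big(\frac{D_0^2}{D_1}-\frac{D_0D_1}{D}\Big)\mathbb 1+\Big(D_0D_1-\frac{D_0^2}{D_1D}\Big)F\Big].
$$

Both coefficients are nonnegative. By induction, $\mathbb E\,\sigma^{\otimes2}=\sum_Sc_SF_S$ with $c_S\ge0$. It follows that

$$
w(B)=\sum_{S\supseteq B}c_S\,d^{2N-|S|},
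$$

and these weights sum to $w(\emptyset)=1$.

In both cases $w$ decreases as the support grows. The worst operator in $A$ thus has full weight, and the first claim of Theorem 5 follows from Theorem 3.

We also have $G_A(dz-1)=\mathbb E\,(dz)^{|S\cap A|}$. The value $G_A(-1)=\Pr[S\cap A=\emptyset]$ is nonzero by the circle property, and we write it as $e^{-k\epsilon}$. Since $d|\lambda_j|\le|1-\lambda_j|$,

$$
d^kw(A)=\prod_jd|\lambda_j|\le\prod_j|1-\lambda_j|=e^{-k\epsilon}. \tag{C1}
$$

It remains to bound $\epsilon$ from below. On the unit disk define

$$
f(z)=\frac1k\ln\frac{G_A(dz-1)}{G_A(-1)}=\frac1k\sum_j\ln\Big(1+\frac{d\lambda_j}{1-\lambda_j}\,z\Big)=\sum_{n\ge1}f_nz^n .
$$

The coefficients obey two bounds. First, the sum over $j$ gives $n|f_n|\le1$.

Second, $|G_A(dz-1)|\le1$ for $|z|\le1/d$, so $\mathrm{Re}f\le\epsilon$ there. On the circle $|z|=1/d$, the function $\epsilon-\mathrm{Re}f$ is nonnegative and has mean $\epsilon$. Its Fourier coefficients are therefore at most $\epsilon$ in modulus, which means $|f_n|d^{-n}\le2\epsilon$.

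We use the second bound for $n\le b$ and the first for $n>b$:

$$
\bar w=\frac1df'\Big(\frac1d\Big)=\sum_{n\ge1}nf_nd^{-n}\le b(b+1)\,\epsilon+d^{-b}.
$$

Our choice of $b$ has $d^{-b}\le\bar w/2$, so $\epsilon\ge\bar w/[2b(b+1)]$. Together with Eq. (C1), this proves Eq. (14). ∎

## References

[1] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[2] M. Ippoliti, Y. Li, T. Rakovszky and V. Khemani, Phys. Rev. Lett. **130**, 230403 (2023).

[3] S. Zhang, X. Feng, M. Ippoliti and Y.-Z. You, *Holographic classical shadow tomography*, arXiv:2406.11788.

[4] M. Ippoliti, *Classical shadows based on locally-entangled measurements*, Quantum **8**, 1293 (2024).

[5] Y. Wu, C. Wang, J. Yao, H. Zhai, Y.-Z. You and P. Zhang, *Contractive unitary and classical shadow tomography*, arXiv:2412.01850.

[6] X. Nie, T. Zhang, Y. Wu and L. Chen, *Exact Clifford optimality for two-sided locally randomized classical shadows*, arXiv:2610.04621.

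[7] T. D. Lee and C. N. Yang, Phys. Rev. **87**, 410 (1952).

[8] T. Asano, J. Phys. Soc. Jpn. **29**, 350 (1970).

[9] J. Borcea, P. Brändén and T. M. Liggett, J. Amer. Math. Soc. **22**, 521 (2009).

[10] B. Wong, S. Bravyi, D. Gosset and Y. Liu, *Lee-Yang tensors and Hamiltonian complexity*, arXiv:2602.03605.

[11] H.-Y. Hu, S. Choi and Y.-Z. You, Phys. Rev. Research **5**, 023027 (2023); K. Bu, D. E. Koh, R. J. Garcia and A. Jaffe, npj Quantum Inf. **10**, 6 (2024).

[12] E. M. Rains, IEEE Trans. Inf. Theory **45**, 2361 (1999). For the two-copy interpretation, see D. Miller *et al.*, arXiv:2408.16914.

[13] C. M. Fortuin and P. W. Kasteleyn, Physica **57**, 536 (1972).

[14] P. Brändén, *Polynomials with the half-plane property and matroid theory*, Adv. Math. **216**, 302 (2007).

[15] B. Jonnadula, P. Mandayam, K. Życzkowski and A. Lakshminarayan, Phys. Rev. Research **2**, 043126 (2020).

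[16] O. Angel and A. E. Holroyd, *Perfect shuffling by lazy swaps*, Electron. Commun. Probab. **23** (2018).
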